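# Local Functional Knowledge in Neural Networks: The Domains of Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

The softplus–sigmoid product networks of Dugas et al. (2009) approximate every function whose mixed derivatives, up to order two in some inputs and order one in the others, are non-negative on a rectangle. We ask what happens when these signs are known only on the domain where the approximation is wanted. We answer this for every convex body, in every dimension and for every split of the inputs. Universality holds if and only if, in each intersection of the domain with a box, the Pareto frontier is at most one-dimensional and the convex inputs are constant on it. Thus the networks are universal on a disc when both inputs are merely monotone, but on no other smooth convex body of dimension at least two. The obstructions reduce to three configurations, one of which is a violation of a Bell inequality.

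**Keywords:** neural networks, universal approximation, monotonicity, convexity, Pareto frontier, chordal graphs

## 1. Introduction

A constraint that is built into the weights of a network holds everywhere, while the knowledge that justifies it may hold only in a region. Dugas et al. (2009) designed networks for option pricing which, with two inputs, satisfy

$$f,\quad \partial_1f,\quad \partial_2f,\quad \partial_1^2f,\quad \partial_1\partial_2f,\quad \partial_1^2\partial_2f\ \ge 0. \tag{1}$$

To prove universality on a domain $D$, drawn as an ellipse in their Figure 2, they enclose $D$ in a rectangle and use (1) on the whole rectangle. It is natural to ask whether knowing (1) on $D$ is enough. The Black–Scholes price, for instance, satisfies (1) on only part of the plane (Section 4).

The answer depends on the shape of $D$, and for the ellipse it is no. Our main result (Section 2) determines all convex domains for which it is yes, with any number of convex and monotone inputs. Section 3 gives examples with explicit lower bounds on the error, and Section 4 returns to options. The proof is in Appendix A.

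## 2. Theory

Fix $0\le c\le n$. Call a direction $j$ *convex* and set $m_j=2$ if $j\le c$. Call it *monotone* and set $m_j=1$ if $j>c$. Inequalities between vectors, strict or not, are meant in every coordinate. With $h(s)=1/(1+e^{-s})$ and $\zeta(s)=\ln(1+e^s)$, a *network* is a member of the class ${}_{c,n}\hat{\mathcal N}_{++}$ of Dugas et al. (2009):

$$\hat f(x)=e^{w_0}+\sum_{i=1}^He^{w_i}\prod_{j\le c}\zeta(b_{ij}+e^{v_{ij}}x_j)\prod_{j>c}h(b_{ij}+e^{v_{ij}}x_j).$$

Let $D\subset\mathbb R^n$ be a convex body, that is, a compact convex set with non-empty interior $\Omega$. Let $\mathcal F(D)$ consist of the functions that are continuous on $D$, of class $\mathcal C^{n+c}$ on $\Omega$, and satisfy

$$\partial^\alpha f\ge0\quad\text{on }\Omega\qquad\text{for all }0\le\alpha\le m. \tag{2}$$

**Definition 1** *$D$ is a* **domain of universality** *if every $f\in\mathcal F(D)$ is a uniform limit on $D$ of networks.*

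The theorem of Dugas et al. (2009) amounts to the statement that rectangles are domains of universality. Later representation theorems for functions with signed mixed derivatives also concern products of intervals (Fang et al., 2021; Komisarski and Rajba, 2024; Ki and Guntuboyina, 2025). For $c=0$, networks are distribution functions of positive measures. In that setting Lux and Papapantoleon (2017) bound the copulas that take prescribed values on a subset, which is a different question from whether local sign conditions make such values attainable.

The closest earlier result known to us is that of Vorob'ev (1962). In the form given by Beeri et al. (1983), it says that consistent marginal distributions on the faces of a simplicial complex always come from a joint distribution exactly when the complex is the clique complex of a chordal graph. This is the discrete analogue of our question for $c=0$ and an upward closed subset of $\{0,1\}^n$. We borrow from that theory the idea of gluing along separators of a chordal graph. Here the domains need not be upward closed, the inputs are continuous, and second derivatives are constrained.

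### 2.1 Characterization of the Domains of Universality

**Definition 2** *A* **piece** *is a non-empty set $X=\Omega\cap B$, where $B$ is a product of open, possibly unbounded, intervals. Its* **Pareto frontier** *$\operatorname{Par}(X)$ is the set of minimal points of $\bar X$ for the order $\le$. A* **cap** *of $X$ in direction $j$ is a non-empty set of the form $X\cap\{x_j<s\}$.*

Caps are themselves pieces. We consider three conditions on the caps of a piece.

- **(C2)** A cap in a convex direction meets every cap.
- **(C3)** Three caps that meet pairwise have a common point.
- **(C4)** If $C_1\cap C_2$, $C_2\cap C_3$, $C_3\cap C_4$ and $C_4\cap C_1$ are non-empty, then so is $C_1\cap C_3$ or $C_2\cap C_4$.

**Theorem 3** *For a convex body $D$, the following are equivalent.*

*(i) $D$ is a domain of universality.*

*(ii) For every piece $X$, the coordinates $x_1,\dots,x_c$ are constant on $\operatorname{Par}(X)$, and no projection of $\operatorname{Par}(X)$ on a two-dimensional coordinate plane has an interior point.*

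*(iii) Conditions (C2), (C3) and (C4) hold in every piece.*

The projection condition is what we mean by saying that the frontier is at most one-dimensional.

When (i) fails, it fails for some polynomial that satisfies (2) strictly on $D$. Indeed, such polynomials are dense in $\mathcal F(D)$: dilate $f$ slightly, add $\varepsilon\exp(\sum_j x_j)$, and approximate in $\mathcal C^{n+c}$.

### 2.2 Consequences

**Corollary 4**

*(a) A convex body that is closed under coordinatewise minimum is a domain of universality. If $c\ge n-1$, there are no others.*

*(b) If $(n,c)=(2,0)$, every convex body is a domain of universality.*

*(c) If $n\ge2$ and $(n,c)\ne(2,0)$, no convex body with $\mathcal C^1$ boundary is a domain of universality.*

**Proof** (a) If $D$ is closed under minimum, so is each $\bar X=D\cap\bar B$, and $\operatorname{Par}(X)$ is a single point. Conversely, two distinct minimal points differ in at least two coordinates. So if $c\ge n-1$, (ii) forces every $\bar X$ to have a least element. Given $p,q\in D$, let $B$ shrink to the smallest closed box containing them. The least elements converge to $\min(p,q)$, which therefore lies in $D$.

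(b) A set of pairwise incomparable points of the plane has no interior point.

(c) The boundary points whose inward normal is strictly positive are minimal in $D$. They form a non-empty open part of the boundary, which is locally a graph over each coordinate hyperplane. If $n\ge3$, its planar projections have interior points. If $n=2$ and $c\geq1$, the convex coordinate $x_1$ is not constant on it. □

## 3. Examples with Artificial Domains

**A triangle.** Let $n=2$, $c=1$ and $D=\{x\in[0,1]^2:x_1+x_2\ge1\}$. For any network, $\hat f(s,1)-\hat f(s,\frac12)$ is convex in $s$ and $\hat f(0,\frac12)\ge0$. Hence

$$\hat f(0,1)-2\hat f(\tfrac12,1)+\hat f(1,1)+2\hat f(\tfrac12,\tfrac12)-\hat f(1,\tfrac12)\ge0.$$

All five points lie in $D$. For $f=x_1+x_2-1\in\mathcal F(D)$, the same expression equals $-1/2$. So no network comes closer than $1/14$ to this affine function.

**Polytopes in three dimensions.** A relative interior point of a facet is minimal only if the inward normal is strictly positive. So for $(n,c)=(3,0)$, a polytope is a domain of universality exactly when no facet has such a normal. For a mixed example, take $\{x\in[0,1]^3:x_2+x_3\ge x_1\}$. Here $x_1$ is constant on every frontier, so this body is a domain of universality for $c\le1$. It is not closed under minimum, so it is not one for $c\ge2$.

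**A product of two triangles.** Let $n=4$, $c=0$ and

$$D=\{x\in[0,1]^4:x_1+x_3\ge1,\ x_2+x_4\ge1\}.$$

Each factor is a domain of universality, but the frontier of the product is two-dimensional. Write $\hat f_I$ for the value at the vertex of the cube whose zero coordinates are those in $I$. Indicators of upper orthants, and hence networks, satisfy

$$\hat f_\emptyset-\hat f_3-\hat f_4+\hat f_{34}+\hat f_{23}+\hat f_{14}-\hat f_{12}\ge0,$$

because $(1-a_3)(1-a_4)+a_2a_3+a_1a_4\ge a_1a_2$ for $a\in\{0,1\}^4$. This is a form of the Bell inequality of Clauser and Horne (1974). The function $f=x_1x_2+x_3+x_4-1$ is at least $(1-x_1)(1-x_2)$ on $D$, and so belongs to $\mathcal F(D)$. It gives the value $-1$, so every network has error at least $1/7$.

## 4. Domains for Call Option Prices

For call options, $n=2$ and $c=1$, and the inputs are the moneyness $M$ and the time to maturity $\tau$. Consider the Black–Scholes price with volatility $\sigma$ and interest rate $r\ge0$. The derivatives computed by Dugas et al. (2009, Equations 8–12) show that it satisfies all of (1) exactly where

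$$\ln M\le-\sqrt{\sigma^2\tau+(r+\sigma^2/2)^2\tau^2}.$$

In this model the constraints are therefore correct, but only as local knowledge.

Suppose a price function is known to satisfy (1) only on a convex body $\{\tau_0\le\tau\le\tau_1,\ l(\tau)\le M\le u(\tau)\}$. By Corollary 4(a), the networks can approximate every such function if and only if $l$ is non-decreasing. The upper boundary $u$ plays no role. If the range of moneyness widens downward with maturity, the architecture imposes more than the stated knowledge, and some admissible targets keep a bias that no number of hidden units removes.

## 5. Conclusions

We have found the convex domains on which softplus–sigmoid networks encode exactly their derivative constraints. With one input, or with two monotone inputs, all convex domains qualify. In every other case the class is restrictive and contains no smooth body. We have not treated non-convex domains, nor determined the worst-case error on a domain where universality fails.

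## Appendix A. Proof of Theorem 3

Let $\theta(s)=I_{s\ge0}$ and $s_+=\max(s,0)$. For $t\in[-\infty,\infty)^n$, define the *atom*

$$g_t(x)=\prod_{j\le c}(x_j-t_j)_+\prod_{j>c}\theta(x_j-t_j),$$

where a factor with $t_j=-\infty$ equals $1$. We write $x_S$ for the coordinates of $x$ in $S$, $e_S$ for the indicator vector of $S$, $\mathbf 1=(1,\dots,1)$, and $(a,b)=\{x:a<x<b\}$.

### A.1 Outline of the Proof

Section A.2 derives intersection properties of caps, and Section A.3 proves that (ii) and (iii) are equivalent.

Section A.4 proves that (iii) implies (i). The grid and the atoms are those of Dugas et al. (2009). On a rectangle, the coefficients of the atoms are finite differences of the target. On other domains they need not be unique, so we argue by duality: every facet of the cone generated by the atoms is defined by one finite difference supported in the domain.

Section A.5 proves that (i) implies (iii). From each forbidden configuration of caps we build a function that satisfies (2) but is not a mixture of atoms.

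### A.2 Intersections of Caps

We regard caps as vertices of a graph, adjacent when they meet. Caps in the same direction are nested. So the caps in a chordless cycle of length at least four, or in a minimal family with empty intersection, have distinct directions. In those situations we renumber the coordinates so that $C_i=X\cap\{x_i<b_i\}$. Lowering the thresholds slightly does not change which subfamilies intersect.

**Lemma 5** *Suppose (C3) holds in every piece, and let $X$ be a piece.*

*(a) Finitely many caps of $X$ that meet pairwise have a common point.*

*(b) Suppose (C4) also holds in every piece. Let $W$ be a connected union of finitely many caps of $X$. If caps $K_1,\dots,K_r$ have a common point and each meets $W$, then $W\cap K_1\cap\dots\cap K_r$ is non-empty and connected.*

**Proof** (a) By (C3), the traces of the other caps on the first are caps of that piece which meet pairwise. Use induction.

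(b) We first show that there is no chordless cycle of length at least four. Let $C_1,\dots,C_k$ be a shortest one, so that $k\ge5$ by (C4). For $3\le i\le k-1$, the function

$$\tau_i(s)=\inf\{x_1:x\in X,\ x_i<s\}$$

is convex and non-increasing. It is at least $b_1$ at $s=b_i$ and less than $b_1$ for large $s$. Hence it is strictly decreasing just to the left of $b_i$. After lowering thresholds slightly, we may assume that the numbers $\tau_i(b_i)$ are distinct.

Now raise $b_1$ to just above the smallest of them. This creates exactly one chord, which splits the cycle into two shorter chordless cycles of total length $k+2\ge7$. One of them has length at least four, a contradiction.

Let $\mathcal W$ be the family of caps forming $W$. Take a shortest path in $\mathcal W$ between two members that meet $K_1$. All its members meet $K_1$, since otherwise part of the path would form with $K_1$ a chordless cycle of length at least four. By (C3), consecutive members meet inside $K_1$. So $W\cap K_1$ is connected.

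Next take a shortest path in $\mathcal W$ from the members meeting $K_1$ to those meeting $K_i$. It has only one member, since otherwise it would form such a cycle with $K_i$ and $K_1$. By (C3), $W\cap K_1\cap K_i\ne\emptyset$. The result follows by induction on $r$, applied in the piece $K_1$. □

### A.3 Equivalence of (ii) and (iii)

**(iii) implies (ii).** Call a non-empty set $\bar X\cap\{x_j\le s\}$ a *closed cap*. Conditions (C2) and (C4) and Lemma 5(a) hold for closed caps: raise the thresholds by $\varepsilon$, let $\varepsilon\to0$, and use compactness.

Let $z\in\operatorname{Par}(X)$ with $z_j>\min_{\bar X}x_j$. The $n$ closed caps $\{x_k\le z_k\}$ have only $z$ in common. So each closed cap $\{x_j\le s\}$ with $s<z_j$ misses one of them. By nesting, a single $k\ne j$ works for all $s<z_j$, and we call it a *partner* of $j$ at $z$. By (C2), $j$ is not convex. Hence the convex coordinates are constant on $\operatorname{Par}(X)$.

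Suppose distinct points $z,z'\in\operatorname{Par}(X)$ have $z_j=z'_j>\min_{\bar X}x_j$ and share a partner $k$. The closed cap $A=\{x_k\le\max(z_k,z'_k)\}$ contains both points and misses $A'=\{x_j\le s\}$ for every $s<z_j$.

No point of $\bar X$ lies below both $z$ and $z'$. So Lemma 5(a) gives disjoint closed caps $K\ni z$ and $K'\ni z'$. Enlarge them slightly, keeping them disjoint. By convexity both then contain points with $x_j<z_j$, so both meet $A'$ when $s$ is close to $z_j$. The cycle $A,K,A',K'$ violates (C4).

Thus every hyperplane $x_j=s$ with $s>\min_{\bar X}x_j$ contains at most $n-1$ points of $\operatorname{Par}(X)$. No planar projection can then have an interior point.

**(ii) implies (iii).** Every point of $\bar X$ lies above a minimal point. Suppose $C_1\cap C_2=\emptyset$ and direction 1 is convex. Minimal points below $C_1$ have $x_1<b_1$, while those below $C_2$ have $x_1\ge b_1$. This contradicts (ii), so (C2) holds.

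For the other two conditions, let $(s_1,s_2)$ range over a small open square just below $(b_1,b_2)$. We find a minimal point $z$ with $(z_1,z_2)=(s_1,s_2)$, contradicting (ii). We use the fact that, in a convex minimization problem, a constraint that is slack at a minimizer can be dropped.

Suppose $C_1,C_2,C_3$ violate (C3). Choose $z\in\operatorname{Par}(X)$ minimizing $x_3$ over $\bar X\cap\{x_1\le s_1,\ x_2\le s_2\}$. Then $z_3\ge b_3$, whereas dropping either constraint brings the minimum below $b_3$. So both constraints are tight.

Suppose now that (C3) holds in every piece and that $C_1,\dots,C_4$ violate (C4). Put

$$s_3=\min\{x_3:x\in\bar X,\ x_1\le s_1\}\ge b_3,\qquad s_4=\min\{x_4:x\in\bar X,\ x_2\le s_2\}\ge b_4.$$

The four closed caps $\{x_i\le s_i\}$ meet pairwise, so they share a minimal point $z$. This point solves both minimization problems. The unconstrained minima are below $b_3$ and $b_4$, so $z_1=s_1$ and $z_2=s_2$. □

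### A.4 Proof That (iii) Implies (i)

**Reduction to a grid.** The class of networks and condition (iii) are invariant under translations and positive dilations. Assume $0\in\Omega$, and let $f\in\mathcal F(D)$. Since $f(\lambda x)\to f(x)$ uniformly on $D$ as $\lambda\uparrow1$, it suffices to approximate $f$ on a given compact set $K\subset\Omega$.

Choose $\lambda<1$ such that $U=\lambda\Omega$ contains $K$. We may also require, for every relatively open face $F$ of every dyadic cube, that

$$\bar U\cap\bar F\ne\emptyset\ \Longrightarrow\ U\cap F\ne\emptyset. \tag{3}$$

Indeed, each $F$ excludes only one value of $\lambda$, the infimum over $F$ of the gauge of $\Omega$.

Fix $\varepsilon>0$ and rescale by a large power of two. We may then assume that every point $x'$ within sup-distance 2 of a point $x\in U$ lies in $\Omega$ and satisfies $|f(x')-f(x)|\le\varepsilon$. For the rest of this section, pieces are pieces of $U$, and atoms have indices in $(\mathbb Z\cup\{-\infty\})^n$.

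Let $\Lambda=\{p\in\mathbb Z^n:U\cap(p,p+m)\ne\emptyset\}$ and

$$B_p(x)=\prod_{j\le c}(1-|x_j-p_j-1|)_+\prod_{j>c}I_{p_j\le x_j<p_j+1}.$$

On $U$, the splines $B_p$ with $p\in\Lambda$ sum to one. They are linearly independent there, because those that do not vanish on a given grid cell are independent polynomials on it. Let $V$ be their span. Identities in $V$ need only be checked off the grid hyperplanes. We have $g_t=\sum_p\beta_t(p)B_p$, where

$$\beta_t(p)=\prod_{j\le c}(p_j-t_j+1)_+\prod_{j>c}\theta(p_j-t_j),$$

with the same convention for $t_j=-\infty$.

Let $\Delta^\alpha$ denote the backward difference of order $\alpha\le m$. Then $\Delta^\alpha\beta_t(p)\ge0$, with strict inequality exactly when

$$t\le p,\qquad t_j>-\infty\ \text{ if }\alpha_j\ge1,\qquad t_j=p_j\ \text{ if }\alpha_j=m_j. \tag{4}$$

The atoms generate a polyhedral cone in $V$. Indeed, $U$ is bounded, so a factor with $t_j$ large vanishes on $U$, and a factor with $t_j$ very negative is a non-negative combination of two fixed factors. The cone has full dimension, because the matrix $(\beta_t(p))_{t,p\in\Lambda}$ is unitriangular.

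**Proposition 6** *Every facet of this cone is defined by a functional $\sum_qv(q)B_q\mapsto\Delta^\alpha v(p)$, where $\alpha\le m$ and all integer points of $[p-\alpha,p]$ lie in $\Lambda$.*

The proposition implies (i), as follows. Such a box $[p-\alpha,p]$ lies in $\Omega$ by convexity, so $\Delta^\alpha f(p)\ge0$ by (2). Hence $\sum_pf(p)B_p$, which is within $\varepsilon$ of $f$ on $U$, agrees on $U$ with a finite non-negative combination $g$ of atoms.

Convolve $g$ with the density $\prod_j\delta^{-1}h'(x_j/\delta)$. This replaces $\theta(s)$ by $h(s/\delta)$ and $s_+$ by $\delta\zeta(s/\delta)$. Since $g$ has polynomial growth, the result is within $2\varepsilon$ of $f$ on $K$ for small $\delta$. Constant factors are locally uniform limits of $h(s+R)$ or $\zeta(s+R)/R$ as $R\to\infty$, and $e^{w_0}$ can be made arbitrarily small. So some network is within $3\varepsilon$ of $f$ on $K$.

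**Proof of Proposition 6.** Let the functional $\nu$ define a facet, and put $G(t)=\nu(g_t)\ge0$. Choose a maximal $p\in\Lambda$ with $\nu(B_p)\ne0$. Then

$$G(p)>0,\qquad G(t)=0\quad\text{for }t\ge p,\ t\ne p. \tag{5}$$

*Step 1: a cell and its graph.* Let $J$ be the set of convex directions $j$ such that $x_j>p_j+1$ throughout $U\cap(p,p+m)$. Put $b=p+e_J$ and $Q=(b,b+\mathbf 1)$. For the other convex directions, the caps $\{x_j<p_j+1\}$ of $U\cap(p,p+m)$ have a common point, by (C2) and Lemma 5(a). So $U\cap Q\ne\emptyset$. Define

$$F_j=\{x\in U:b\le x<b+\mathbf 1,\ x_j=b_j\},\qquad E=\{j:F_j\ne\emptyset\}.$$

Let $\Gamma$ be the graph on $E$ in which $i$ and $j$ are adjacent when $F_i$ meets $F_j$. By (3) and compactness, the following are equivalent for a non-empty set $S$ and small $\eta>0$:

- the sets $F_j$, $j\in S$, have a common point;
- $U$ meets the relatively open face of $Q$ given by $x_S=b_S$;
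- the sets $U\cap Q\cap\{x_j<b_j+\eta\}$, $j\in S$, have a common point.

Thus $\Gamma$ is an intersection graph of caps. By Lemma 5(a), these statements hold whenever $S$ is a clique. The second statement also shows that $E\cap J=\emptyset$, so $b_E=p_E$.

Call $t$ a *zero* if $G(t)=0$, $t\le p$, and $t_j>-\infty$ for every convex $j\notin J$. Call $T\subset E$ *blocking* if no zero has $t_T=b_T$.

It suffices to find a blocking clique $S$, possibly empty. Given one, set

$$\alpha_j=m_j\ \text{ on }S,\qquad\alpha_j=0\ \text{ on }J,\qquad\alpha_j=m_j-1\ \text{ elsewhere}.$$

Take a point of $U$ in the open face $x_S=b_S$ of $Q$, this face being $Q$ itself if $S=\emptyset$. It lies in $[q,q+m]$ for every integer point $q\in[p-\alpha,p]$. Since $U$ is open, all these $q$ lie in $\Lambda$.

By (4) and the blocking property, $\Delta^\alpha\beta_t(p)=0$ whenever $G(t)=0$. So this difference is a non-zero functional that is non-negative on the cone and vanishes on the facet. It is therefore a positive multiple of $\nu$.

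*Step 2: the graph controls caps far from the cell.* For $S\subset E$, put

$$X_S=U\cap\{x_S>b_S\},\qquad C_j=X_S\cap\{x_j<b_j\}\quad(1\le j\le n).$$

For a connected component $W$ of $\bigcup_jC_j$, let $d(W)=\{j:\emptyset\ne C_j\subset W\}$. We claim:

(a) The non-empty sets $d(W)\cap E$ are exactly the components of $\Gamma-S$.

(b) If $d(W)\cap E=\emptyset$, then $W$ misses some cap $X_S\cap\{x_k<b_k+1\}$.

Let $L=X_S\cap\{x<b+\mathbf 1\}$ and fix $y\in U\cap Q$. For $x\in W\cap L$, let $\rho(x)$ be the point where the segment from $y$ to $x$ leaves $Q$. The map $\rho$ is continuous. Moreover $\rho(x)\in F_j$ for some $j\in E\setminus S$, and then $x_j<b_j$, so $j\in d(W)$. In case (b) we must therefore have $W\cap L=\emptyset$, and Lemma 5(b) gives the claim.

For $j\in E\setminus S$, prolong slightly a segment from $y$ to a point of $U$ in the open facet $x_j=b_j$. This gives a point of $C_j\cap L$ whose image lies in $F_j$. The same construction with a face of codimension two shows that $C_i$ meets $C_j$ when $i,j$ are adjacent in $\Gamma-S$. So each component of $\Gamma-S$ lies in one $d(W)$.

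Conversely, if $d(W)\cap E\ne\emptyset$, then $\rho(W\cap L)$ is connected by Lemma 5(b). It is covered by the sets $F_j$ with $j\in d(W)\cap E$, and it meets each of them. These sets are closed in $U\cap\{x<b+\mathbf 1\}$, so their indices form a connected subgraph. This proves (a).

*Step 3: normalizing the convex coordinates.* Let $t^*$ be obtained from $t$ by setting $t_j=-\infty$ for $j\in J$ and $t_j=b_j$ for the other convex directions. Suppose $C_j=\emptyset$ for all convex $j$, and let $t$ be a zero with $t_S=b_S$. We claim that $t^*$ is a zero.

Atoms with $t_S=b_S$ vanish almost everywhere on $U\setminus X_S$. On $X_S$, for convex $j\notin S$ with $t_j$ finite,

$$(x_j-t_j)_+=(x_j-b_j)_++(b_j-t_j)\cdot1.$$

Here $b_j-t_j\ge0$, with strict inequality if $j\in J$. Since $G\ge0$, each of the required replacements preserves $G=0$.

*Step 4: $E$ is blocking.* Take $S=E$. By Step 2(b), each component $W$ misses a cap $X_E\cap\{x_k<b_k+1\}$, where $k=k(W)\notin d(W)$. By (C2), $k$ and all directions in $d(W)$ are monotone. So Step 3 applies.

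Suppose $s$ is a zero with $s_E=b_E$. We may assume $s=s^*$. Put $o=p^*$, and let $s^W$ agree with $s$ on $d(W)$ and with $o$ elsewhere. On $W$ we have $g_{s^W}=g_s$, and on the rest of $U$ we have $g_{s^W}=g_o$. Outside all the components, $g_s=g_o$. Hence

$$g_s=g_o+\sum_W(g_{s^W}-g_o)=g_o+\sum_W\big(g_{s^W+e_{k(W)}}-g_{o+e_{k(W)}}\big). \tag{6}$$

The second equality holds because $\theta(x_k-b_k-1)=1$ on $W$ for $k=k(W)$.

For $j\in J$ we have $1=(x_j-p_j)_+-(x_j-p_j-1)_+$ on $X_E$. So $g_o=\sum_{I\subset J}(-1)^{|I|}g_{p+e_I}$, and the same identity holds with $e_{k(W)}$ added to every index. By (5), $G(o)=G(p)$ and $G(o+e_{k(W)})=0$. Applying $\nu$ to (6) gives $G(s)\ge G(p)>0$, a contradiction.

*Step 5: splitting a blocking set.* Let $A$ be a component of $\Gamma-S$, and let $A'\subset E\setminus(S\cup A)$. We claim that if $S\cup A\cup A'$ is blocking, then so is $S\cup A$ or $S\cup A'$.

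We may assume $A'\ne\emptyset$. Then $\bigcup_jC_j$ is disconnected by Step 2(a), so (C2) forces $C_j=\emptyset$ for all convex $j$. Suppose that zeros $s$ and $t$ agree with $b$ on $S\cup A$ and on $S\cup A'$, respectively. By Step 3 we may assume $s=s^*$ and $t=t^*$.

Let $W$ be the component with $d(W)\cap E=A$. Let $r$ agree with $s$ on $d(W)$ and with $t$ elsewhere, and let $r'$ make the opposite choices. On $W$, the factors of $g_s$ and $g_t$ outside $d(W)$ coincide. On $X_S\setminus W$, their factors in $d(W)$ coincide. Therefore

$$g_r+g_{r'}=g_s+g_t\quad\text{in }V.$$

It follows that $r$ is a zero. It agrees with $b$ on $S\cup A\cup A'$, which proves the claim.

*Step 6: a blocking clique.* Consider pairs $(S,A)$ in which $S$ is a clique, $A$ is a union of components of $\Gamma-S$, and $S\cup A$ is blocking. By Step 4, $(\emptyset,E)$ is such a pair. Choose one with $|A|$ minimal, and suppose $A\ne\emptyset$.

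Let $A_0$ be a component in $A$, and let $S_0$ be the set of its neighbors in $S$. Then $A_0$ is a component of $\Gamma-S_0$. By Step 5, either $S\cup(A\setminus A_0)$ or $S_0\cup A_0$ is blocking. Minimality excludes the first case.

Apply Lemma 5(b) to the caps representing $\Gamma$. It gives a vertex $v\in A_0$ adjacent to all of $S_0$. The pair $(S_0\cup\{v\},A_0\setminus\{v\})$ then contradicts minimality. So $A=\emptyset$, and $S$ is a blocking clique. □

### A.5 Proof That (i) Implies (iii)

Assume (i), and normalize so that $D\subset(0,1)^n$. Let

$$\mathcal T=\{t\in(\{-\infty\}\cup[0,1])^n:t<x\text{ for some }x\in\Omega\},$$

with $-\infty$ isolated. This space is locally compact. For $m'\in\{1,2\}^n$, *atoms of type $m'$* use $(x_j-t_j)_+$ where $m'_j=2$ and $\theta(x_j-t_j)$ where $m'_j=1$.

**Lemma 7** *Let $m'\in\{1,2\}^n$ with $m'\le m$. Let $\varphi$ be bounded and measurable on $\Omega$, with $\partial^\alpha\varphi\ge0$ as a distribution for all $\alpha\le m'$. Then $\varphi=\int g_t\,d\mu(t)$ as a distribution on $\Omega$, with atoms of type $m'$ and a non-negative Radon measure $\mu$ on $\mathcal T$. Moreover, for $\mu$-almost every $t$,*

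$$\operatorname{supp}\partial^\alpha g_t\subset\operatorname{supp}\partial^\alpha\varphi\quad\text{in }\Omega,\qquad\text{for all }\alpha\le m'. \tag{7}$$

**Proof** Distributions with such a representation are closed under sequential limits. Indeed, for a test function $\psi$, the map $t\mapsto\langle g_t,\psi\rangle$ is continuous with compact support in $\mathcal T$. It is positive near any given $t$ for a suitable $\psi\ge0$. So the measures of a convergent sequence are locally uniformly bounded, and a vague limit point represents the limit.

By dilation and mollification, we may therefore assume that $\varphi$ is the restriction of a smooth function on $\mathbb R^n$. If $m'_j<m_j$, then for large $R$ the function

$$\int_0^{x_j}\varphi\,dx_j+R\exp\Big(\sum_{k\ne j}x_k\Big)$$

satisfies the sign conditions of type $m'+e_j$ on $\Omega$. Repeating this gives $f\in\mathcal F(D)$ with $\partial^{m-m'}f=\varphi$. By (i), $\varphi$ is a distributional limit of functions $\partial^{m-m'}\hat f$. Each of these has a representation, by Taylor's formula at $0$ applied to each factor.

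Finally, let $\psi\ge0$ be supported off $\operatorname{supp}\partial^\alpha\varphi$. The non-negative function $\langle\partial^\alpha g_t,\psi\rangle$ has $\mu$-integral zero. Countably many such $\psi$ give (7). □

It suffices to prove (C2), (C4) and the conclusion of Lemma 5(a) for pieces of the form $X=\Omega\cap\{x>a\}$. Any other piece $Y$ is a finite intersection of caps of such an $X$. Finitely many caps of $Y$ then have a common point exactly when the corresponding caps of $X$ meet pairwise, so (C2), (C3) and (C4) pass to $Y$.

Fix such an $X$, with caps $C_i=X\cap\{x_i<b_i\}$, and write $\theta_i=\theta(x_i-b_i)$. We use functions $\varphi=I_X\Phi$, where $\Phi$ satisfies the sign conditions on $X$ and does not depend on $x_j$ near $x_j=a_j$. Such a $\varphi$ satisfies the sign conditions on all of $\Omega$. Indeed, near a point of $\Omega\cap\partial X$ it is a product of steps $\theta(x_j-a_j)$ and a function of the remaining variables that satisfies them.

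**Condition (C2).** Suppose direction 1 is convex and $C_1\cap C_2=\emptyset$. We may take $a_1=-\infty$. The enlarged cap $C_2$ is convex, has points with $x_1\ge b_1$, and has none with $a_1<x_1<b_1$, so it still has none with $x_1<b_1$.

Put $u=\inf_Xx_1$ and $w=\inf_{C_2}x_1>u$. Apply Lemma 7 with $m'=(2,1,\dots,1)$ and

$$\Phi=x_1-w+(w-u)\theta_2,$$

which is non-negative on $X$. By (7), for almost every $t$ the gradient of $\partial_1g_t$ vanishes on $X$. So $\partial_1g_t$ is constant there, equal to $0$ or $1$. In the second case, $g_t=x_1-t_1$ on $X$ with $t_1\le u$.

In both cases, $g_t\ge(w-u)\partial_1g_t$ on $C_2$. Integrating in $t$ gives $x_1-w\ge w-u$ on $C_2$, contrary to the definition of $w$.

**The remaining conditions.** We must exclude two configurations. For both, take $m'=\mathbf 1$.

- (A) Caps $C_1,\dots,C_k$, with $k\ge3$, have no common point, but every proper subfamily has one. Take $\Phi=\theta_1+\dots+\theta_k-1$.
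- (B) Caps $C_1,\dots,C_4$ violate (C4). Take $\Phi=\theta_1\theta_2+\theta_3+\theta_4-1$.

These functions adapt classical examples of consistent marginals with no joint law: that of Specker (1960) for (A) with $k=3$, and that of Popescu and Rohrlich (1994) for (B). In both cases $\Phi\ge0$ on $X$. For (B), note that $\theta_1\theta_2=1$ on $C_3\cap C_4$. The other sign conditions are immediate.

Since $\varphi\ne0$, Lemma 7 gives some $t\in\mathcal T$ satisfying (7). The non-empty open set $O=\Omega\cap\{x>t\}$ then lies in $X$, and it misses every open set on which $\varphi=0$. Put

$$R_j=\{x\in X:x\ge t,\ x_j=t_j\},\qquad T=\{j:R_j\ne\emptyset\}.$$

In $X$, the support of $\partial_jg_t$ is $R_j$, and for $i\ne j$ that of $\partial_i\partial_jg_t$ is $R_i\cap R_j$. So every $j\in T$ is the direction of one of the caps, with $t_j=b_j$. A segment in $X$ can leave $O$ only through some $R_j$, and hence

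$$O=X\cap\{x_T>b_T\}.$$

We need one more observation: if $i,j\in T$ are distinct and $C_i$ meets $C_j$, then $R_i$ meets some other $R_l$. To see this, project the connected set $C_i\cup C_j$ onto the boundary of $O$, toward a fixed point of $O$. The image is connected, lies in $\bigcup_lR_l$, and meets both $R_i$ and $R_j$. The observation follows because each $R_l$ is closed in $X$.

In case (A), all mixed derivatives of $\varphi$ vanish on $X$, so the sets $R_j$ are disjoint. The caps meet pairwise, so $|T|\le1$, say $T\subset\{1\}$. The non-empty open set $C_2\cap\dots\cap C_k$ misses $C_1$ and therefore lies in $O$. But $\varphi=0$ on it, a contradiction.

In case (B), only $R_1$ and $R_2$ can meet. Also $\varphi=0$ on $C_3\cap C_4$ and on $C_4\cap C_1$. If $T\subset\{1,2\}$, the first of these sets would lie in $O$. So by symmetry we may assume $3\in T$. The observation then gives $2,4\notin T$. Since $C_4\cap C_1$ does not lie in $O$, we have $T=\{1,3\}$.

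The convex set $C_2$ meets both $C_1$ and $C_3$, so it contains a point $x$ with $x_1=b_1$. This point is in the closure of $C_1$, so $x_3\ge b_3$. Hence $x\in\bar O$, and so $x\in R_1$. But $\varphi=\theta_3$ on the open set $C_2$, so $\partial_1\varphi=0$ near $x$. This contradicts (7), and completes the proof of Theorem 3. □

## References

C. Beeri, R. Fagin, D. Maier, and M. Yannakakis. On the desirability of acyclic database schemes. *Journal of the ACM*, 30(3):479–513, 1983.

J. F. Clauser and M. A. Horne. Experimental consequences of objective local theories. *Physical Review D*, 10:526–535, 1974.

C. Dugas, Y. Bengio, F. Bélisle, C. Nadeau, and R. Garcia. Incorporating functional knowledge in neural networks. *Journal of Machine Learning Research*, 10:1239–1262, 2009.

B. Fang, A. Guntuboyina, and B. Sen. Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Annals of Statistics*, 49(2):769–792, 2021.

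D. Ki and A. Guntuboyina. Totally concave regression. arXiv:2501.04360, 2025.

A. Komisarski and T. Rajba. On Popoviciu's concept of convexity for functions of $d$ variables. arXiv:2404.13723, 2024.

T. Lux and A. Papapantoleon. Improved Fréchet–Hoeffding bounds on $d$-copulas and applications in model-free finance. *Annals of Applied Probability*, 27(6):3633–3671, 2017.

S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. *Foundations of Physics*, 24:379–385, 1994.

E. Specker. Die Logik nicht gleichzeitig entscheidbarer Aussagen. *Dialectica*, 14:239–246, 1960.

N. N. Vorob'ev. Consistent families of measures and their extensions. *Theory of Probability and Its Applications*, 7(2):147–163, 1962.
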